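\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pstar}{p^\star}
\newcommand{\err}{\mathrm{err}}

\title{Short proofs for bandits with many optimal arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the stochastic bandit problem in which arms are drawn from a reservoir, a proportion $\pstar$ of them are optimal, and all others are worse by at least $\Delta$. De Heide, Cheshire, M\'enard and Carpentier showed that, with budget $T$ and no knowledge of $\pstar$ or $\Delta$, an elimination algorithm returns a sub-optimal arm with probability at most $2\log(T)\exp(-c\,\pstar\Delta^2T/\log T)$. We derive this theorem, for the same algorithm, from a single inequality: an exponential moment of the proportion of optimal arms barely increases from one round to the next. The proof needs no auxiliary lemma and no tool beyond Hoeffding's inequality. It also replaces the prefactor $2\log(T)$ by a constant and improves $c$ by a factor of $200$. In addition, we give a short proof of the same authors' bound of order $\log(T)\log(1/\Delta)/(\pstar\Delta)$ on the cumulative regret.
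\end{abstract}

\section{Introduction}

A learner facing a stochastic multi-armed bandit repeatedly selects an arm and observes a noisy reward. Her goal may be to earn as much as possible along the way, which is the \emph{cumulative regret setting}, or to name an arm of maximal mean once the budget is spent, which is the \emph{best-arm identification setting}. The standard guarantees for both goals deteriorate with the number of arms, and say nothing when there are infinitely many.

De Heide, Cheshire, M\'enard and Carpentier~\cite{dH} showed that, when a proportion $\pstar$ of the arms is optimal, $1/\pstar$ can take the place of the number of arms. Their most involved result is the upper bound for best-arm identification~\cite[Theorem~4]{dH}, which is attained without knowing any parameter of the problem. The main purpose of this paper is to give a simpler proof of that theorem. We also simplify the proof of their other upper bound~\cite[Theorem~1]{dH}. In both cases the algorithm and the assumptions are unchanged.

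\subsection{Setting}

Every arm $a$ of a possibly infinite \emph{reservoir} $\cA$ has a reward distribution on $[0,1]$ with mean $\mu_a$. An arm is \emph{optimal} if its mean equals $\mu^*=\max_a\mu_a$. Every other arm has gap $\Delta_a=\mu^*-\mu_a\geq\Delta$, where $\Delta\in(0,1]$. Draws from the reservoir are i.i.d., and each is optimal with probability $\pstar>0$. As in~\cite{dH}, different draws count as different arms, with independent sequences of i.i.d.\ rewards. The horizon $T\geq2$ is known, and at each time $t\leq T$ the learner may pull one arm $a_t$, either new or already drawn.

\paragraph{Cumulative regret setting.} Performance is measured by the expectation of $R(T)=\sum_{t=1}^T(\mu^*-\mu_{a_t})$.

\paragraph{Best-arm identification setting.} The learner finally recommends an arm $\hat a_T$, and performance is measured by $\err(T)=\P(\mu_{\hat a_T}\neq\mu^*)$.

\medskip
The only outside result that we use is Hoeffding's inequality~\cite{Hoeffding}. If $\hat\mu$ is the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$, then for all $x\geq0$,
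\begin{equation}\label{eq:hoeffding}
\P(\hat\mu\geq\mu+x)\leq e^{-2nx^2}\qquad\text{and}\qquad\P(\hat\mu\leq\mu-x)\leq e^{-2nx^2}.
\end{equation}

\subsection{Contributions}

\paragraph{Cumulative regret.} Theorem~\ref{thm:regret} recovers the regret bound of~\cite{dH} for Sampling UCB, including its explicit form. The original proof first shows by a Chernoff bound that many of the sampled arms are optimal, and then works on that event. We ask only for one optimal arm whose index never drops below $\mu^*$, which makes the first stage unnecessary.

\paragraph{Best-arm identification.} Theorem~\ref{thm:bai}, our main result, states that the Elimination algorithm of~\cite{dH} satisfies
\[
\err(T)\leq 7\exp\left(-\frac{\log(4/3)}{96}\,\frac{\pstar\Delta^2T}{\log T}\right).
\]
This implies~\cite[Theorem~4]{dH} with its stated constants, for all values of the parameters.

Let $p_i$ be the proportion of optimal arms among those active in round $i$. The original proof shows that, with high probability, $p_i$ grows geometrically from order $\pstar$ up to $1/2$ and then stays above that level. This takes three Chernoff bounds, three families of favourable events linked by an induction on conditional probabilities, and two auxiliary lemmas, one of which treats small and large $p_i$ separately.

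Our starting point is that growth need not be proved at all. The last active set is a single arm, so the algorithm errs only if the last proportion is \emph{zero}. The probability of this is at most the last value of $\E e^{-\lambda p_i}$, whatever $\lambda>0$ is. We show that for one fixed $\lambda$ of order $\Delta^2T/\log T$,
\[
\E e^{-\lambda p_{i+1}}\leq \E e^{-\lambda p_i}+e^{-\lambda/9}
\]
as soon as the active set is small enough. This inequality does not involve $\pstar$, and no favourable event is needed for it to hold. Summing it over the rounds gives the theorem.

\subsection{Related work}

\paragraph{Many optimal arms.} The closest work is~\cite{dH}, which contains the only earlier proofs of these two bounds that we know of. Both algorithms come from there. So do three ingredients of our analysis of Elimination: counting the arms on either side of the threshold $\mu^*-\Delta/2$, starting at the round where the number of active arms is of order $\Delta^2T/\log T$, and relying on the fresh arms of that round. What we add is the potential and its one-round inequality. Drift inequalities for exponential moments are themselves a classical device, see e.g.~\cite{Hajek}. For the gap-free, minimax regret with several optimal arms, see~\cite{Ji}.

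\paragraph{Halving algorithms.} Elimination descends from Median Elimination~\cite{EvenDar} and Sequential Halving~\cite{Karnin}. Zhao, Stephens, Szepesv\'ari and Jun~\cite{Zhao} bound the probability that Sequential Halving on $n$ arms returns an arm more than $\epsilon$ below the $k$-th best. They need no gap assumption, but their exponent is of order $k\epsilon^2T/(n\log^2(2k)\log n)$, and budgets below $n/\epsilon^2$ are handled by an additional bracketing scheme. Because of the extra logarithms, this bound does not yield the theorem considered here. Some loss is unavoidable for general reservoirs: Gong and Sellke~\cite{GS} prove that without a gap the optimal exponent is of order $T/\log^2T$. Their upper bound rests on a supermartingale analysis of a different algorithm, which uses moving rejection thresholds.

\paragraph{Index policies with many arms.} Wang, Audibert and Munos~\cite{Wang} exploit the fact that the indices of many good arms are unlikely to be too low simultaneously. Bayati, Hamidi, Johari and Khosravi~\cite{Bayati} analyse the greedy policy through the event that some good arm has an empirical mean that stays above a threshold forever. Our proof of Theorem~\ref{thm:regret} applies their argument to the index of~\cite{dH}.

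\section{Cumulative regret}

Sampling UCB (Algorithm~\ref{alg:ucb}) runs an index policy on a random sample of arms. Write $\hat\mu_{a,n}$ for the average of the first $n$ rewards of arm $a$. Given $\gamma\in(0,1)$, the exploration bonus after $n$ pulls is
\[
b_n=\sqrt{\frac{\kappa+\log(\pi^2/6)+2\log n}{2n}},\qquad\text{where }\kappa=\frac{\gamma^2}{4(1-\gamma)}.
\]

\begin{algorithm}[ht]
\caption{Sampling UCB~\cite{dH}}\label{alg:ucb}
\DontPrintSemicolon
\KwIn{$\gamma\in(0,1)$, $L\geq1$}
Draw a set $\cL$ of $L$ arms from the reservoir and pull each once, stopping if the budget runs out\;
\For{$t=L+1$ \KwTo $T$}{
Pull an arm $a\in\cL$ maximising $\hat\mu_{a,N_a}+b_{N_a}$, where $N_a$ counts its pulls so far\;
}
\end{algorithm}

The following bound is proved in Appendix~\ref{app:regret}.

\begin{theorem}\label{thm:regret}
Let $T\geq2$, $\gamma\in(0,1)$ and $L=\lceil4\log(T)/(\pstar\gamma^2)\rceil$. Then Sampling UCB satisfies
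\[
\E R(T)\leq1+\frac{L}{\Delta}\Big(6+2\kappa+8\log\frac1\Delta\Big).
\]
\end{theorem}

\begin{remark}
Since $L\leq8\log(T)/(\pstar\gamma^2)$ and $6+2\kappa\leq10/(1-\gamma)$, the right-hand side is at most
\[
1+\frac{8\log T}{\pstar\Delta\gamma^2}\left(\frac{10}{1-\gamma}+4\log\frac{24}{(1-\gamma)\Delta^4}\right),
\]
which is the explicit form of~\cite[Theorem~1]{dH}.
\end{remark}

\section{Best-arm identification}

Elimination (Algorithm~\ref{alg:elim}) proceeds in rounds, each with a budget of
\[
B=\frac{\bar c\,T}{\log T},\qquad\text{where }\bar c=\log(4/3).
\]
A round discards the empirically worse half of the active arms and refills half of the vacated places from the reservoir. Ties may be broken in any way. In the degenerate case $B<1$ an arbitrary arm is returned, and the bounds below are trivial.

\begin{algorithm}[ht]
\caption{Elimination~\cite{dH}}\label{alg:elim}
\DontPrintSemicolon
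Draw a set $\cA_1$ of $\lfloor B\rfloor$ arms from the reservoir and set $i\leftarrow1$\;
\While{$i<\log(T)/\bar c$}{
Pull every $a\in\cA_i$ exactly $t_i=\lfloor B/|\cA_i|\rfloor$ times, and let $\hat\mu_i(a)$ be the average of these rewards\;
Keep the $\max(1,\lfloor|\cA_i|/2\rfloor)$ arms with the largest $\hat\mu_i(a)$\;
Form $\cA_{i+1}$ from the kept arms and $\lfloor|\cA_i|/4\rfloor$ fresh draws from the reservoir\;
$i\leftarrow i+1$\;
}
Return an arm $\hat a_T\in\cA_i$\;
\end{algorithm}

Our main result is proved in Appendix~\ref{app:bai}. Its second inequality is~\cite[Theorem~4]{dH}.

\begin{theorem}\label{thm:bai}
For every $T\geq2$, Elimination makes at most $T$ pulls and satisfies
\begin{equation}\label{eq:new}
\err(T)\leq7\exp\left(-\frac{\bar c}{96}\,\frac{\pstar\Delta^2T}{\log T}\right).
\end{equation}
In particular,
\begin{equation}\label{eq:old}
\err(T)\leq2\log(T)\exp\left(-\frac{\bar c}{19200}\,\frac{\pstar\Delta^2T}{\log T}\right).
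\end{equation}
\end{theorem}

\begin{remark}
The same potential serves in every round because two effects cancel. Measured by an exponential moment, noise costs at most a quarter of the optimal arms. The active set also shrinks by at least a quarter, so the proportion loses nothing. The only other danger is that the kept half has no room for an optimal arm that performed well. In that case every kept arm performed well, and the kept half is then very likely to contain many optimal arms anyway.
\end{remark}

\section{Conclusion and open questions}

Both upper bounds of~\cite{dH} follow directly from Hoeffding's inequality and independence across arms. For best-arm identification, following an exponential moment replaces the whole high-probability description of the algorithm's trajectory, and removes the factor $\log T$ in front of the exponential. The factor $\log T$ inside the exponential comes from dividing the budget equally among the rounds. Our argument does not settle the question, raised in~\cite{dH}, of whether another algorithm can avoid it. We have not revisited the lower bounds of~\cite{dH}, which are separate change-of-measure arguments.

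\appendix

\section{Cumulative regret proof}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Give every arm of $\cL$ an infinite sequence of rewards in advance, so that $\hat\mu_{a,n}$ is defined for all $n\geq1$. Note that $e^{2nb_n^2}=\frac{\pi^2}{6}e^{\kappa}n^2$.

\medskip\noindent\textbf{Step 1: Some index never drops below $\mu^*$.}
Call $a\in\cL$ an \emph{anchor} if it is optimal and $\hat\mu_{a,n}+b_n\geq\mu^*$ for all $n\geq1$. By~\eqref{eq:hoeffding}, an optimal arm is an anchor with probability at least
\[
1-\sum_{n\geq1}e^{-2nb_n^2}=1-e^{-\kappa}\geq\frac{\kappa}{1+\kappa}=\frac{\gamma^2}{(2-\gamma)^2}\geq\frac{\gamma^2}{4}.
\]
The $L$ arms, together with their rewards, are independent. So the probability that there is no anchor is at most $(1-\pstar\gamma^2/4)^L\leq1/T$. If there is an anchor, an arm $a$ that has been pulled $n\geq1$ times can be pulled again only if $\hat\mu_{a,n}+b_n\geq\mu^*$. Hence, on every outcome,
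\begin{equation}\label{eq:pathwise}
R(T)\leq T\,\ind\{\text{no anchor}\}+\sum_{a\in\cL:\ \mu_a<\mu^*}\Delta_a\Big(1+\sum_{n\geq1}\ind\{\hat\mu_{a,n}+b_n\geq\mu^*\}\Big).
\end{equation}

\medskip\noindent\textbf{Step 2: Cost of one sub-optimal arm and conclusion.}
Fix an arm $a$ with gap $d\in[\Delta,1]$, and put $C=4e^\kappa/\Delta^4$. We use in turn~\eqref{eq:hoeffding}, the inequality $2(d-b_n)_+^2\geq d^2-2b_n^2$, and $n^2e^{-nd^2/2}\leq16/(e^2d^4)$, to get
\[
\P(\hat\mu_{a,n}+b_n\geq\mu^*)\leq e^{-2n(d-b_n)_+^2}\leq\frac{\pi^2}{6}e^\kappa n^2e^{-nd^2}\leq Ce^{-nd^2/2}.
\]
The term of $a$ in~\eqref{eq:pathwise} therefore has expectation at most
\[
d+d\int_0^\infty\min\big(1,Ce^{-xd^2/2}\big)\,\mathrm{d}x=d+\frac{2(1+\log C)}{d}\leq\frac{6+2\kappa+8\log(1/\Delta)}{\Delta}.
\]
There are at most $L$ such terms, and the first term of~\eqref{eq:pathwise} has expectation at most $1$.
\end{proof}

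\section{Best-arm identification proof}\label{app:bai}

\begin{proof}[Proof of Theorem~\ref{thm:bai}]
Let $K_i=|\cA_i|$, let $X_i$ be the number of optimal arms in $\cA_i$, and let $p_i=X_i/K_i$. The sizes $K_i$ are deterministic, $K_{i+1}\leq\frac34K_i$ when $K_i\geq2$, and an active set with one arm no longer changes. There are fewer than $\log(T)/\bar c$ rounds of at most $B$ pulls, so the budget is respected. The loop ends at an index $i\geq\log_{4/3}T$, where $(3/4)^{i-1}B\leq4B/(3T)<1$. Thus there is a first index $I$ with $K_I=1$, and $\err(T)=\P(p_I=0)$.

Set $m=\lfloor\Delta^2B/48\rfloor$. We will show that
\begin{equation}\label{eq:goal}
\err(T)\leq4e^{-\pstar m/2},
\end{equation}
for which we may assume $m\geq1$.

\medskip\noindent\textbf{Step 1: One round.}
Fix a round $i$ with $2\leq K_i\leq4m$. Call an arm $a\in\cA_i$ \emph{misleading} if it is optimal and $\hat\mu_i(a)\leq\mu^*-\Delta/2$, or sub-optimal and $\hat\mu_i(a)>\mu^*-\Delta/2$. Let $W$ be the number of misleading arms, and $W^*$ the number of misleading optimal arms. Then
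\begin{equation}\label{eq:count}
X_{i+1}\geq\min\big(X_i-W^*,\ K_i/3-W\big).
\end{equation}
Indeed, if all optimal arms that are not misleading are kept, the first bound holds. If one of them is discarded, then all $\lfloor K_i/2\rfloor\geq K_i/3$ kept arms have empirical mean above $\mu^*-\Delta/2$. Each of these is optimal or misleading, and the second bound holds.

Put $\theta=12m/K_i\geq3$, and write $\E_i$ for the expectation given everything that precedes the pulls of round $i$, including $\cA_i$. Since $t_i\geq B/(2K_i)$, we have $t_i\Delta^2/2\geq\theta$. Under this conditioning the arms are misleading independently, each with probability at most $e^{-\theta}$ by~\eqref{eq:hoeffding}. Each arm thus satisfies $\E_i\,e^{\theta\ind\{a\text{ is misleading}\}}\leq2\leq e^{\theta/4}$, and~\eqref{eq:count} gives
\begin{align*}
\E_i\,e^{-\theta X_{i+1}}&\leq e^{-\theta X_i}\,\E_i\,e^{\theta W^*}+e^{-\theta K_i/3}\,\E_i\,e^{\theta W}\\
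&\leq e^{-3\theta X_i/4}+e^{-\theta K_i/12}=e^{-9mp_i}+e^{-m}.
\end{align*}
Finally, $K_{i+1}\leq\frac34K_i$ implies $9mp_{i+1}\geq\theta X_{i+1}$, so that
\begin{equation}\label{eq:drift}
\E e^{-9mp_{i+1}}\leq\E e^{-9mp_i}+e^{-m}.
\end{equation}

\medskip\noindent\textbf{Step 2: Summation over the rounds and conclusion.}
Let $j\leq I$ be the first index with $K_j\leq4m$. As $K_1\geq48m$, we have $j\geq2$ and $K_{j-1}>4m$. So $\cA_j$ contains at least $m$ fresh arms, which are optimal independently with probability $\pstar$. Since $9mp_j\geq X_j$,
\[
\E e^{-9mp_j}\leq\E e^{-X_j}\leq(1-\pstar+\pstar/e)^m\leq e^{-\pstar m/2}.
\]
Inequality~\eqref{eq:drift} applies to the rounds $j,\dots,I-1$. There are at most $4m$ of them, because $K_i$ decreases strictly. Therefore
\[
\err(T)=\P(p_I=0)\leq\E e^{-9mp_I}\leq e^{-\pstar m/2}+4me^{-m},
\]
and~\eqref{eq:goal} follows from $4me^{-m/2}\leq8/e<3$.

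Since $m\geq\Delta^2B/48-1$ and $4\sqrt e<7$, inequality~\eqref{eq:goal} gives~\eqref{eq:new}. Inequality~\eqref{eq:old} then follows from $\err(T)\leq\err(T)^{1/200}$ and $7^{1/200}<2\log2\leq2\log T$.
\end{proof}

\end{document}
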